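# Learning spectrally independent distributions with low-order triangular transport maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that monotone triangular transport maps can be learned in time polynomial in the dimension $d$, to any fixed accuracy per coordinate, for a nonparametric class defined without sparsity, convexity or a bound on the order of interactions. The class consists of the spectrally independent distributions: conditionally on any box, the variance of a sum of functions of single coordinates is at most $\kappa$ times the sum of their variances. On $\mathbb R^d$ we also assume that the second moment and the Fisher information are at most $Kd$. On a fixed finite alphabet nothing further is needed. For fixed $\kappa$, $K$ and $\varepsilon$, and for every ordering of the variables, a rectified expansion in features that each involve boundedly many variables has Kullback–Leibler error at most $\varepsilon d$. A greedy convex algorithm attains this error in expectation from polynomially many samples. The main tool is a log-convexity inequality for conditional expectations. On $\{0,1\}^d$, for $\kappa\ge2$ and small $\varepsilon$, statistical query algorithms have complexity $d^{\Omega(\kappa/\varepsilon)}$, so for them $\kappa$ cannot be allowed to grow.

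## 1 Introduction

Estimating a density $\pi$ on $\mathbb R^d$ from independent samples generally takes exponentially many observations. Yet models with many variables are routinely fitted to data, and are compared by their log-likelihood per coordinate. This paper gives a condition on the dependence between the variables under which a nearly optimal value of that criterion can be reached in polynomial time.

We represent $\pi$ by a monotone triangular map that sends it to a Gaussian. Baptista, Marzouk and Zahm [7] proposed to expand each component of such a map in tensor-product features, to make it monotone with a soft-plus rectifier, and to select features greedily by the size of the gradient. They named as a future direction an approximation theory for these maps, joined to finite-sample guarantees, for a broad class of distributions.

The difficulty is that the $k$th component describes the law of $X_k$ given $X_1,\dots,X_{k-1}$, with all later variables integrated out. Even for a sparse Markov field, this conditional can depend on many variables through interactions of high order [24, 11]. If the field is dense, or has hidden variables, there is no evident reason for a manageable expansion to exist.

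We show that *spectral independence*, a condition introduced to analyze Markov chains [3], is such a reason. We make three contributions. First, we prove a three-circles inequality for spectrally independent laws on finite alphabets. It implies that a function which can be predicted after a few coordinates are erased is close to a sum of functions of boundedly many variables. Second, we deduce that triangular maps of bounded order approximate these laws to $\varepsilon$ nats per coordinate, and that a greedy algorithm finds such maps in polynomial time. This extends to densities on $\mathbb R^d$ with bounded second moment and Fisher information per coordinate. One algorithm thus covers centered well-conditioned log-concave densities, high-temperature Boltzmann machines with arbitrarily many hidden units, and the uniform distribution on the bases of any matroid. Third, we show that in the statistical query model the degree of the polynomial must grow with both $1/\varepsilon$ and the spectral independence constant.

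The degree that we obtain is large, and our algorithm is a modification of the one in [7]. Complete proofs are given in the Supplementary Material, §SM.1–SM.5.

## 2 Transport maps for spectrally independent densities

Let $\eta$ be the standard normal density on $\mathbb R^d$ and $\Phi$ the univariate normal distribution function. We call $S$ an increasing triangular map if each component $S^k(x_{1:k})$ is measurable and is a locally absolutely continuous, increasing bijection of $\mathbb R$ in $x_k$. Its pullback density is
$$S^\sharp\eta(x)=\eta(S(x))\prod_{k=1}^d\partial_kS^k(x_{1:k}).$$
The Knothe–Rosenblatt rearrangement of $\pi$ has components $S^k_{\rm KR}(x_{1:k})=\Phi^{-1}\big(\mathbb P(X_k\le x_k\mid X_{<k}=x_{<k})\big)$. Logarithms are natural and $[q]=\{1,\dots,q\}$.

**Definition.** Let $\kappa\ge1$. A density $\pi$ on $\mathbb R^d$ is *$\kappa$-spectrally independent* if, for $X\sim\pi$,
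$$\operatorname{Var}\Big(\sum_{i}\varphi_i(X_i)\,\Big|\,X\in Q\Big)\le\kappa\sum_{i}\operatorname{Var}\big(\varphi_i(X_i)\mid X\in Q\big)\tag{1}$$
for all bounded measurable $\varphi_i$ and all products of intervals $Q$, bounded or not, of positive probability. For a law $\mu$ on $[q]^d$ we require (1) only for the sets $Q=\{x:x_A=a_A\}$, $A\subseteq[d]$, of positive probability.

For binary variables, (1) says that every conditional correlation matrix has largest eigenvalue at most $\kappa$. This is the condition of [3]. It passes to marginals and does not depend on the ordering of the variables. Examples are given in §5.

Write $I(\pi)=4\int\|\nabla\sqrt\pi\|^2$ for the Fisher information, and set
$$p(\varepsilon,q,\kappa):=\Big\lceil 8\kappa\Big(\frac{4\log q}{\varepsilon}\Big)^{\kappa}\log\frac{8q}{\varepsilon}\Big\rceil .\tag{2}$$

**Theorem 1.** *Let $d\ge2$, $\kappa,K\ge1$ and $0<\varepsilon\le1$. Put $M=\lceil4K/\varepsilon\rceil$, $q=2M^2+2$ and $p=p(\varepsilon/2,q,\kappa)$. Suppose that $\pi$ is $\kappa$-spectrally independent, $\mathbb E\|X\|^2\le Kd$ and $I(\pi)\le Kd$. Using $(qd)^{O(p)}$ samples and operations, the algorithm of §4 returns an increasing triangular map $\widehat S$ with*
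$$\mathbb E\,D_{\rm KL}(\pi\,\|\,\widehat S^\sharp\eta)\le\varepsilon d,\qquad \mathbb E\,\|\widehat S-S_{\rm KR}\|_{L^2(\pi)}^2\le2\varepsilon d .$$

The constant in $O(p)$ is absolute, and $p$ and $q$ do not depend on $d$. We count arithmetic operations and evaluations of $\exp$ and $\log$.

An error proportional to $d$ is the natural goal for this class. Any law on $\{0,1\}^d$ whose probabilities are within a factor of three of each other is $3$-spectrally independent, as one sees by comparing variances with those of the uniform law. Such a law can encode an arbitrary Boolean function, so a small *total* error requires exponentially many samples.

**Conditional density estimation.** Suppose that $(Y,X)\in\mathbb R^{m+d}$ satisfies the assumptions of Theorem 1, and order $Y$ first. The last $d$ components of $\widehat S$ define a conditional density $\widehat\pi(x|y)$. The chain rule for the divergence gives
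$$\mathbb E\,D_{\rm KL}\big(\pi(\cdot|Y)\,\|\,\widehat\pi(\cdot|Y)\big)\le\varepsilon(m+d).$$
Hence conditional densities are also learned in polynomial time, to any fixed accuracy per response variable, when $m=O(d)$.

## 3 Low-order transport maps

Partition $\mathbb R$ into $q=2M^2+2$ cells: the intervals of length $1/M$ that tile $[-M,M)$, and the two remaining half-lines. Let $\bar t\in[q]$ be the label of the cell containing $t$. Let $\rho(t)=M$ on $[-M,M)$ and $\rho(t)=e^{M-|t|}$ elsewhere, so that $\rho$ has integral one on each cell.

We use the soft-plus function $g(\xi)=\log(1+2^\xi)/\log2$ of [7], within the normalized form of rectifier used in [27, 26]. For $f_k:[q]^k\to\mathbb R$, put
$$S^k(x_{1:k})=\Phi^{-1}\left(\frac{\int_{-\infty}^{x_k}g(f_k(\bar x_{<k},\bar t\,))\rho(t)\,dt}{\int_{-\infty}^{\infty}g(f_k(\bar x_{<k},\bar t\,))\rho(t)\,dt}\right).\tag{3}$$
Then $S^\sharp\eta(x)=\mu_f(\bar x)\prod_k\rho(x_k)$, where $\mu_f$ is the law on $[q]^d$ whose $k$th conditional is proportional to $g(f_k)$. We may therefore work with $X\sim\mu$ on $[q]^d$, for arbitrary $q,d\ge2$. The cost of discretization is bounded in §SM.3.

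Following a device of Silverman [23], we leave the normalization out of the likelihood and penalize the total mass:
$$\mathcal L_k(f):=\mathbb E\Big[\sum_{a\in[q]}g(f(X_{<k},a))-\log g(f(X_{1:k}))\Big].\tag{4}$$
This functional is convex, because $g$ is both convex and log-concave. Let $H$ denote Shannon entropy. Applying $\log z\le z-1$ to the normalizing constants gives
$$D_{\rm KL}(\mu\,\|\,\mu_f)\le\mathcal E(f):=\sum_{k=1}^d\big(\mathcal L_k(f_k)-1-H(X_k\mid X_{<k})\big).\tag{5}$$

A *feature of order $p$* is an indicator $\psi(x)=\mathbf 1\{x_A=a_A\}$ with $|A|\le p$. For the $k$th component we use the products $\psi_\alpha(x_{1:k})=\psi(x_{<k})\mathbf 1\{x_k=a\}$, of which there are at most $(qd)^{p+1}$. Set
$$\mathcal F_k(p,R):=\Big\{\sum_\alpha c_\alpha\psi_\alpha:\ \|c\|_1\le R\Big\}.$$

To show that these features suffice, we study what is known about a function once a random set of coordinates is revealed. Let $A_t\subseteq[d]$ contain each index independently with probability $t$. For $u\in L^2(\mu)$ define
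$$u_A:=\mathbb E[u(X)\mid X_A],\qquad N_u(t):=\mathbb E\,\|u_{A_t}\|^2,\qquad \tau(t):=\int_t^1\frac{(1-s)^{\kappa-1}}{s}\,ds .$$
Unmarked norms and inner products of functions are those of $L^2(\mu)$. Note that
$$\tau(t)\le\log(1/t),\qquad \tau(1-\delta)\ge\delta^\kappa/\kappa .\tag{6}$$

**Theorem 2.** *Let $\mu$ be $\kappa$-spectrally independent on $[q]^d$ and let $u\ne0$ in $L^2(\mu)$. Then $\log N_u(t)$ is a convex function of $\tau(t)$. In particular, for $0<s<t\le1$,*
$$N_u(t)\le N_u(1)^{1-\theta}N_u(s)^{\theta},\qquad\theta=\tau(t)/\tau(s).\tag{7}$$
*If $u$ is orthogonal to all features of order $p$, then*
$$N_u(t)\le e^{-(p+1)\tau(t)}\|u\|^2 .\tag{8}$$

For a product measure, $\kappa=1$ and (8) is the classical bound $t^{p+1}\|u\|^2$, which comes from the Hoeffding decomposition. Theorem 2 needs no orthogonal decomposition.

The power $\delta^\kappa$ obtained from (6) and (8) is optimal for integer $\kappa$. To see this, take $p+1$ independent uniform signs, repeat each $\kappa$ times, and let $u$ be the product of the $p+1$ signs. Then $N_u(1-\delta)=(1-\delta^\kappa)^{p+1}$.

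We use Theorem 2 in a dual form, which also controls the coefficients.

**Proposition 3.** *Let $\mu$ be $\kappa$-spectrally independent on $[q]^k$ with $k\le d$, and let $0<\delta\le1/2$ and $p\ge1$. For each $A\subseteq[k]$ let $h_A$ be a function of $x_A$ with $|h_A|\le\Gamma$. Put $h(x)=\mathbb E\,h_{A_{1-\delta}}(x)$, the average being over the random set. Then there is a combination of features of order $p$ such that*
$$\Big\|h-\sum_\psi c_\psi\psi\Big\|_{L^1(\mu)}+\frac{\|c\|_1}{(qd)^{p+1}}\le\Gamma\exp\Big(-\frac{p\,\delta^\kappa}{4\kappa}\Big).$$

A single conditional of $\mu$ need not be close to an average of this kind. The conditionals of a *triangular* factorization are, on average over $k$, and this holds for every distribution.

**Lemma 4.** *For any law on $[q]^d$, any $0<\delta<1$, and $A=A_{1-\delta}$,*
$$\sum_{k=1}^d\Big(\mathbb E\,H(X_k\mid X_{A\cap[k-1]})-H(X_k\mid X_{<k})\Big)\le\delta\,d\log q .$$

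Together with the convexity of (4), these two statements give the approximation theorem.

**Theorem 5.** *Let $\mu$ be $\kappa$-spectrally independent on $[q]^d$ and $0<\varepsilon\le1$. With $p=p(\varepsilon,q,\kappa)$ and $R=(qd)^{p+1}$, there are $f_k\in\mathcal F_k(p,R)$ such that $\mathcal E(f)\le\frac34\varepsilon d$.*

**Related work.** Wang and Marzouk [26] proved minimax rates for triangular maps over Hölder classes, where the sample size is exponential in $d$. Zech and Marzouk [27] obtained dimension-independent approximation rates for analytic densities whose variables have decaying importance. Markov fields with small cliques admit better statistical rates [25], and those with bounded order and bounded total interaction at each site can be learned efficiently [19]. These results control the total error under structural assumptions that we do not make. We control the error per coordinate. We know of no earlier polynomial bound, even on the number of samples, under spectral independence alone.

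Theorem 2 has a Euclidean counterpart. Klartag and Putterman [18] proved a log-convexity property along the heat flow of a log-concave measure. Bizeul [9] proved that strongly log-concave measures have the Gaussian rate of polynomial approximation, a property used for regression in [10]. A proof that combines log-convexity with an order of vanishing is written out in [28, Appendix H]. We follow that scheme, with the revelation of coordinates in place of the heat flow and (1) in place of convexity.

Summing (1) over conditionings is the local-to-global method of [16, 1, 3]. Bounds that improve for functions orthogonal to the lower levels of a complex appear in [16, 13]. Low-degree approximation through noise stability is standard for product measures [20], and low-degree learning has been extended to graphical models with strong spatial mixing and polynomial growth [12]. Lemma 4 is an entropy averaging argument in the spirit of [22].

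## 4 Greedy transport map algorithm

Let $\widehat{\mathcal L}_k(c)$ be the average of the integrand of (4) over $n$ samples, at $f=\sum_\alpha c_\alpha\psi_\alpha$. The components are learned independently, as follows.

1. Start from $c=0$.
2. For $j=0,\dots,T-1$, choose $\alpha$ maximizing $|\partial_{c_\alpha}\widehat{\mathcal L}_k(c)|$ and set
$$c\leftarrow\frac{j}{j+2}\,c-\frac{2R}{j+2}\operatorname{sign}\big(\partial_{c_\alpha}\widehat{\mathcal L}_k(c)\big)\,e_\alpha .$$
3. Return $\widehat f_k=\sum_\alpha c_\alpha\psi_\alpha$.

For continuous data we run these steps on the cell labels and return the map (3).

The selection rule is that of the adaptive transport map algorithm [7]. The differences are the features, the normalized rectifier with its convex objective, a Frank–Wolfe update [15], and a search over all features of order $p$ instead of a reduced margin. We make no claim for the unmodified algorithm.

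**Proposition 6.** *For every law $\mu$ on $[q]^d$ and all $p,R,T,n$,*
$$\mathbb E\,\mathcal L_k(\widehat f_k)\le\min_{f\in\mathcal F_k(p,R)}\mathcal L_k(f)+\frac{8R^2}{T}+2qR\sqrt{\frac{2\log(2(qd)^{p+1})}{n}} .$$

If the target has a good expansion with $R$ bounded, the required sample size is thus logarithmic in $d$. Theorem 5 shows that a polynomial $R$ is enough for every spectrally independent target.

**Theorem 7.** *Let $\mu$ be $\kappa$-spectrally independent on $[q]^d$ and $0<\varepsilon\le1$. Take $p=p(\varepsilon,q,\kappa)$, $R=(qd)^{p+1}$, $T=\lceil64R^2/\varepsilon\rceil$ and $n=\lceil512\,q^2R^2\log(2R)/\varepsilon^2\rceil$. Then the algorithm uses $(qd)^{O(p)}$ operations, and*
$$\mathbb E\,D_{\rm KL}(\mu\,\|\,\mu_{\widehat f})\le\varepsilon d .$$

## 5 Examples and lower bounds

### 5.1 Spectrally independent targets

The following examples are known, or follow from known arguments. Short proofs of (a)–(c) are included in §SM.4.

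**(a) Log-concave densities.** If $\pi=e^{-V}$ with $V$ smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$, $\alpha>0$, then (1) holds with $\kappa=\beta/\alpha$. A stronger entropy inequality is proved in [5]. For centered $\pi$, Theorem 1 applies with $K=\max(1/\alpha,\beta)$.

**(b) Non-convex interactions and hidden variables.** Let $\nu_i$ be arbitrary probability measures on $\mathbb R$, let $\sigma(x)=(\sigma_i(x_i))_i$ with $|\sigma_i|\le1$, and let $J$ be symmetric with $\lambda_{\max}(J)-\lambda_{\min}(J)\le\vartheta<1$. Then the law proportional to
$$\exp\big(\tfrac12\sigma(x)^\top J\sigma(x)\big)\prod_i\nu_i(dx_i),$$
and each of its marginals, satisfies (1) with $\kappa=1/(1-\vartheta)$. The $\nu_i$ may be multimodal and $J$ may be dense. In particular, Theorem 7 learns the visible law of such a Boltzmann machine at a cost independent of the number of hidden units.

**(c) Matroids.** The indicator vector of a uniformly random basis of any matroid is $4$-spectrally independent. The algorithm needs only samples, and no description of the matroid.

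**(d) Spin systems.** The hard-core model is spectrally independent below the tree uniqueness threshold, with $\kappa$ depending only on the relative gap to the threshold [3]. More generally, (1) holds whenever the single-site Gibbs sampler has spectral gap at least $1/(\kappa d)$ under all the conditionings in the definition [2].

### 5.2 Statistical query lower bound

A statistical query algorithm [17, 14] accesses $\mu$ by submitting functions $\phi$ with values in $[-1,1]$. It receives $\mathbb E_\mu\phi$ up to an adversarial error of size at most the *tolerance* $\zeta$. Our algorithm uses the data only through gradients, and works in this model with $(qd)^{O(p)}$ queries of tolerance $(qd)^{-O(p)}$; see §SM.3.

**Theorem 8.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $d\ge d_0(\kappa,\varepsilon)$. Suppose that, for every $\kappa$-spectrally independent $\mu$ on $\{0,1\}^d$, a statistical query algorithm returns with probability at least $1/2$ a law $\widehat\mu$ with $D_{\rm KL}(\mu\|\widehat\mu)\le\varepsilon d$. Then in the worst case it makes more than $d^{c\kappa/\varepsilon}$ queries or uses a tolerance smaller than $d^{-c\kappa/\varepsilon}$.*

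For fixed $\varepsilon\le\varepsilon_0$, the $\kappa_d$-spectrally independent laws on $\{0,1\}^d$ therefore have polynomial statistical query complexity if and only if the sequence $\kappa_d$ is bounded.

## 6 Conclusion

On a finite alphabet, a bound on the spectrum of conditional correlations makes a distribution learnable in polynomial time, to fixed accuracy per coordinate, by a low-order triangular model. On $\mathbb R^d$ the same holds under bounds on the second moment and the Fisher information. The triangular structure makes the conditionals stable under erasure, and spectral independence turns that stability into low order.

The exponent of $d$ is not determined here. For fixed $\kappa$ our upper bound grows like $\varepsilon^{-\kappa}$ up to logarithms, while the lower bound is of order $\kappa/\varepsilon$. It would also be useful to treat mixtures of spectrally independent laws.

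# Supplementary Material

§SM.1 proves the log-convexity inequality and its dual form. §SM.2 and §SM.3 prove the approximation and estimation results. §SM.4 verifies the examples, and §SM.5 proves the lower bound.

## SM.1 Properties of conditional expectations

We write $A+i$ and $A-i$ for adding and removing an index.

**Proof of Theorem 2.** Put $N=N_u$ and $e(A)=\|u_A\|^2$. The function $N$ is a polynomial, and $N(t)\ge t^d\|u\|^2>0$ for $t>0$. Fix $0<t<1$ and let $\mathbb E$ average over $A=A_t$.

The mean of $e(A)$ is affine in each of the $d$ inclusion probabilities. Differentiating gives
$$tN'=\mathbb E\sum_{i\in A}\big(e(A)-e(A-i)\big),\tag{9}$$
$$t^2N''=\mathbb E\sum_{\substack{i,j\in A\\ i\ne j}}\big(e(A)-e(A-i)-e(A-j)+e(A-i-j)\big).\tag{10}$$

For $i\notin B$ let $D_i^B=u_{B+i}-u_B$. This function is orthogonal to all functions of $X_B$, so $\|D_i^B\|^2=e(B+i)-e(B)$. The set $B+i$ is $t/(1-t)$ times as likely as $B$. Hence (9) can also be written as
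$$(1-t)N'=\mathbb E\sum_{i\notin A}\|D_i^A\|^2 .\tag{11}$$

Define $v_A=\sum_{i\in A}(u_A-u_{A-i})$. Since $\langle u_A,u_{A-i}\rangle=e(A-i)$, equation (9) says that $tN'=\mathbb E\langle u_A,v_A\rangle$. By the Cauchy–Schwarz inequality,
$$(tN')^2\le N\cdot\mathbb E\|v_A\|^2 .\tag{12}$$

We now expand $\|v_A\|^2$. The diagonal terms are $e(A)-e(A-i)$. For $i\ne j$ and $B=A-i-j$, we have $\langle u_{A-i},u_{A-j}\rangle=e(B)+\langle D_i^B,D_j^B\rangle$, and so
$$\langle u_A-u_{A-i},\,u_A-u_{A-j}\rangle=e(A)-e(A-i)-e(A-j)+e(B)+\langle D_i^B,D_j^B\rangle .$$
Sum these terms, use (9) and (10), and reindex the last term by $B$. This gives the identity
$$\mathbb E\|v_A\|^2=tN'+t^2N''+\frac{t^2}{(1-t)^2}\,\mathbb E\sum_{\substack{i,j\notin A\\ i\ne j}}\langle D_i^A,D_j^A\rangle .\tag{13}$$

Given $X_A$, each $D_i^A$ is a centered function of $X_i$ alone. Applying (1) for each value of $X_A$ and averaging, we get
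$$\sum_{\substack{i,j\notin A\\ i\ne j}}\langle D_i^A,D_j^A\rangle\le(\kappa-1)\sum_{i\notin A}\|D_i^A\|^2 .$$
Combining this with (11), (12) and (13),
$$(tN')^2\le N\Big(tN'+t^2N''+\frac{(\kappa-1)t^2}{1-t}N'\Big).\tag{14}$$

Let $\omega=tN'/N$. Then $t\omega'=(tN'+t^2N'')/N-\omega^2$, so (14) reads $\omega'\ge-(\kappa-1)\omega/(1-t)$. Equivalently,
$$\frac{\omega(t)}{(1-t)^{\kappa-1}}=-\frac{d\log N}{d\tau}$$
is nondecreasing in $t$. As $\tau$ is decreasing in $t$, the derivative $d\log N/d\tau$ is nondecreasing in $\tau$. This proves convexity, which extends to $\tau(1)=0$ by continuity and gives (7).

For (8), take $\|u\|=1$. Orthogonality means that $u_A=0$ whenever $|A|\le p$. Hence
$$N(s)\le\mathbb P(|A_s|>p)\le(ds)^{p+1}.$$
For $s<\min(t,1/d)$, inequalities (6) and (7) give
$$\log N(t)\le-(p+1)\,\tau(t)\,\frac{\log(1/(ds))}{\log(1/s)} .$$
Let $s\to0$. ∎

**Proof of Proposition 3.** Let $\gamma=(qd)^{-(p+1)}$. By linear programming duality,
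$$\min_c\Big\{\Big\|h-\sum_\psi c_\psi\psi\Big\|_{L^1(\mu)}+\gamma\|c\|_1\Big\}=\max\big\{\langle h,u\rangle:\ |u|\le1,\ |\langle u,\psi\rangle|\le\gamma\text{ for all }\psi\big\}.$$
Let $u\neq0$ be feasible on the right, and put $t=1-\delta$. Since $h_A$ depends only on $x_A$,
$$\langle h,u\rangle=\mathbb E\langle h_{A_t},u_{A_t}\rangle\le\Gamma\sqrt{N_u(t)} .$$

If $|A|\le p$, then because $|u_A|\le1$,
$$\|u_A\|^2\le\|u_A\|_{L^1(\mu)}=\sum_{a_A}\big|\langle u,\mathbf 1\{x_A=a_A\}\rangle\big|\le q^p\gamma\le d^{-(p+1)} .$$
Take $s=d^{-2}$, which is less than $t$. Then $\mathbb P(|A_s|>p)\le d^{-(p+1)}$, and so $N_u(s)\le2d^{-(p+1)}\le d^{-p}$.

By (6), the exponent in (7) satisfies $\theta\ge\delta^\kappa/(2\kappa\log d)$. Since $N_u(1)\le1$,
$$N_u(t)\le d^{-p\theta}\le\exp\big(-p\delta^\kappa/(2\kappa)\big).$$
Taking square roots finishes the proof. ∎

## SM.2 Approximation of the map components

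We first record the properties of the loss. Write
$$\mathcal L_k(f)=\sum_{a\in[q]}\mathbb E\,\ell\big(f(X_{<k},a),\mathbf 1\{X_k=a\}\big),\qquad \ell(\xi,y)=g(\xi)-y\log g(\xi).$$
With $z=2^\xi$ we have $g'=z/(1+z)$ and $g''=z\log 2/(1+z)^2$. The inequalities $z/(1+z)\le\log(1+z)\le z$ give $g'/g\le\log2$ and $gg''\le(g')^2$. It follows that $0\le-(\log g)''\le(\log2)^2$. Thus, for $y\in\{0,1\}$,
$$|\partial_\xi\ell|\le1,\qquad0\le\partial_\xi^2\ell\le1 .\tag{15}$$

**Proof of Lemma 4.** Let $t=1-\delta$. The chain rule gives $H(X_A)=\sum_{k\in A}H(X_k\mid X_{A\cap[k-1]})$. The event $k\in A$ is independent of $A\cap[k-1]$. The left side of the lemma therefore equals
$$\frac{\mathbb E\,H(X_A)}{t}-H(X)\le\Big(\frac1t-1\Big)\mathbb E\,H(X_A)\le\frac\delta t\cdot td\log q .\qquad∎$$

**Proof of Theorem 5.** Let $\delta=\varepsilon/(4\log q)$, which is at most $1/2$, and let $\lambda=\varepsilon/(4q)$. Fix $k$. For $A\subseteq[k-1]$ define
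$$h_A(x_{<k},a)=g^{-1}\big(\mathbb P(X_k=a\mid X_A=x_A)+\lambda\big),$$
and set it to zero when $x_A$ has probability zero.

Here $g^{-1}(y)=\log_2(2^y-1)$ is evaluated on $[\lambda,2]$, and $2^\lambda-1\ge\lambda/2$. Hence $|h_A|\le\log_2(4/\lambda)\le\Gamma:=16q/\varepsilon$. Directly from (4),
$$\mathcal L_k(h_A)\le1+q\lambda+H(X_k\mid X_A).$$
Let $h$ be the average of $h_A$ over $A=A_{1-\delta}\cap[k-1]$. By convexity of $\mathcal L_k$,
$$\mathcal L_k(h)\le1+\frac\varepsilon4+\mathbb E\,H(X_k\mid X_A).\tag{16}$$

The law of $X_{<k}$ is $\kappa$-spectrally independent. Apply Proposition 3 to each of the $q$ functions $h(\cdot,a)$, and assemble the resulting expansions into $f_k=\sum_\alpha c_\alpha\psi_\alpha$. By (2), $\exp(-p\delta^\kappa/(4\kappa))\le\varepsilon^2/(64q^2)$. Therefore
$$\sum_a\|f_k(\cdot,a)-h(\cdot,a)\|_{L^1(\mu)}+\frac{\|c\|_1}{R}\le q\,\Gamma\,\frac{\varepsilon^2}{64q^2}=\frac\varepsilon4 .$$
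So $f_k\in\mathcal F_k(p,R)$, and (15) gives $\mathcal L_k(f_k)\le\mathcal L_k(h)+\varepsilon/4$. Summing (16) over $k$ and applying Lemma 4,
$$\mathcal E(f)\le\frac{\varepsilon d}{2}+\delta d\log q=\frac34\varepsilon d .\qquad∎$$

## SM.3 Analysis of the greedy algorithm

**Proof of Proposition 6.** *Optimization error.* Each $\psi_\alpha$ involves one value of $x_k$ and is bounded by one. By (15), $\widehat{\mathcal L}_k$ is convex, and its second derivative in a direction $v$ is at most $\|v\|_1^2$.

Step 2 moves a fraction $s_j=2/(j+2)$ of the way toward the point of the ball $\|c\|_1\le R$ that minimizes the linearization of $\widehat{\mathcal L}_k$. The ball has diameter $2R$, so the optimality gaps over the ball satisfy
$$\Delta_{j+1}\le(1-s_j)\Delta_j+2R^2s_j^2 .\tag{17}$$
Since $s_0=1$, induction gives $\Delta_T\le8R^2/(T+2)$ for $T\ge1$, as in [15].

*Statistical error.* Treat the $q$ summands of $\mathcal L_k$ separately. Each is a $1$-Lipschitz loss composed with a linear function whose coefficients lie in an $\ell^1$ ball of radius $R$. There are at most $(qd)^{p+1}$ features, each bounded by one. Symmetrization, contraction and the maximal inequality for Rademacher sums [21, Chapter 26] give
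$$\mathbb E\sup_{\mathcal F_k(p,R)}\big(\mathcal L_k-\widehat{\mathcal L}_k\big)\le2qR\sqrt{2\log(2(qd)^{p+1})/n}.$$

Finally, if $f$ minimizes $\mathcal L_k$ over $\mathcal F_k(p,R)$, then $\mathbb E\,\widehat{\mathcal L}_k(\widehat f_k)\le\mathcal L_k(f)+8R^2/T$. Add the two bounds. ∎

**Proof of Theorem 7.** With the stated $T$ and $n$, each error term in Proposition 6 is at most $\varepsilon/8$. Theorem 5 then gives $\mathbb E\,\mathcal E(\widehat f)\le\varepsilon d$, and (5) gives the claim. The number of features and the quantities $d,q,p,1/\varepsilon$ are all at most $R$, so the total cost is $R^{O(1)}$. ∎

For the statistical query version, note that by (15) each $\partial_{c_\alpha}\mathcal L_k$ is the mean of a function bounded by one. Running the algorithm on these means, with tolerance $\zeta$, adds $2R\zeta s_j$ to the right side of (17). This adds at most $2R\zeta$ to the final gap, so $\zeta=\varepsilon/(16R)$ suffices.

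**Proof of Theorem 1.** Let $\mu$ be the law of the cell labels $\bar X$. Fixing some labels conditions $X$ on a box, so $\mu$ is $\kappa$-spectrally independent. Apply Theorem 7 with accuracy $\varepsilon/2$, and let $\widehat S$ be the map (3).

Tile all of $\mathbb R^d$ by the cubes of the grid $M^{-1}\mathbb Z^d$. Let $\pi_M$ be the density that is constant on each cube and gives it the same mass as $\pi$. The uniform law on a cube is the image of $\eta$ under a $(1/M)$-Lipschitz map. By the Gaussian logarithmic Sobolev inequality [6, §5.5], the divergence of any density on the cube from the uniform law is at most $1/(2M^2)$ times its Fisher information on that cube. Averaging over cubes,
$$D_{\rm KL}(\pi\,\|\,\pi_M)\le\frac{I(\pi)}{2M^2}.$$

Each cube lies within one product of cells, so $\pi_M(x)\le M^d\mu(\bar x)$. Consequently
$$\log\frac{\pi(x)}{\widehat S^\sharp\eta(x)}\le\log\frac{\pi(x)}{\pi_M(x)}+\log\frac{\mu(\bar x)}{\mu_{\widehat f}(\bar x)}+\sum_k\log\frac{M}{\rho(x_k)} .$$
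The function $\log(M/\rho(t))$ vanishes on $[-M,M)$. Elsewhere it equals $\log M+|t|-M\le|t|\le t^2/M$. Taking expectations,
$$\mathbb E\,D_{\rm KL}(\pi\,\|\,\widehat S^\sharp\eta)\le\frac{Kd}{2M^2}+\frac{\varepsilon d}{2}+\frac{Kd}{M}\le\varepsilon d .$$

For the second bound, fix $k$ and $x_{<k}$, and let $X_k$ follow its conditional law. Both $\widehat S^k$ and $S^k_{\rm KR}$ are nondecreasing in $X_k$, and $S^k_{\rm KR}$ is standard normal. They therefore form the optimal quadratic coupling between the law of $\widehat S^k$ and $\mathcal N(0,1)$. By Talagrand's inequality [6, §9.2], their mean squared difference is at most twice the divergence of that law from $\mathcal N(0,1)$. As $\widehat S^k$ is a bijection in $x_k$, this is the divergence between the $k$th conditionals of $\pi$ and $\widehat S^\sharp\eta$. Average over $x_{<k}$ and sum over $k$. (This comparison is also stated in the later version of [7].) ∎

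## SM.4 Details for the examples

**(a)** Let $U=V+\sum_iV_i(x_i)$ with $V_i$ smooth and convex, and take expectations under the density proportional to $e^{-U}$. Then $\nabla^2U\succeq(\alpha/\beta)\operatorname{diag}(\partial_i^2U)$. Put $L_i=\partial_i^2-\partial_iU\,\partial_i$ and $L=\sum_iL_i$. For $w\in C_c^\infty$, Bochner's identity in dimensions $d$ and one gives
$$\mathbb E(Lw)^2=\mathbb E\big[\|\nabla^2w\|_{\rm HS}^2+\nabla w^\top\nabla^2U\,\nabla w\big]\ge\frac\alpha\beta\sum_i\mathbb E(L_iw)^2 .$$
Let $F=\sum_i\varphi_i(X_i)$. Each $L_iw$ has mean zero given the coordinates other than $i$, so
$$\mathbb E[F\,Lw]=\sum_i\mathbb E\big[(\varphi_i-\mathbb E\varphi_i)L_iw\big]\le\Big(\frac\beta\alpha\sum_i\operatorname{Var}\varphi_i\Big)^{1/2}\big(\mathbb E(Lw)^2\big)^{1/2}.$$
The operator $L$ is essentially self-adjoint on $C_c^\infty$ [6, Corollary 3.2.2], and its kernel consists of the constants. The functions $Lw$ are thus dense among centered square-integrable functions, and $\operatorname{Var}F\le(\beta/\alpha)\sum_i\operatorname{Var}\varphi_i$. To obtain (1), let $V_i$ vanish on the closure of the $i$th side of $Q$ and increase to $+\infty$ outside it.

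For centered $\pi$, the Poincaré inequality gives $\mathbb E\|X\|^2\le d/\alpha$. Also $I(\pi)=\mathbb E\,\Delta V\le\beta d$.

**(b)** We use the decomposition of [8]. Conditioning on a box changes only the $\nu_i$, as does adding a multiple of the identity to $J$. So assume $0\preceq J\preceq\vartheta I$, with no conditioning.

Let $W=J^{1/2}\sigma(X)+Z$, with $Z$ an independent standard Gaussian vector. Given $W$, the $X_i$ are independent. The negative log-density of $W$ has Hessian
$$I-J^{1/2}\operatorname{diag}\big(\operatorname{Var}(\sigma_i\mid W)\big)J^{1/2}\succeq(1-\vartheta)I.$$
For $F=\sum_i\varphi_i(X_i)$, the gradient of $\mathbb E[F\mid W]$ is $J^{1/2}\big(\operatorname{Cov}(\varphi_i,\sigma_i\mid W)\big)_i$. Its squared norm is at most $\vartheta\sum_i\operatorname{Var}(\varphi_i\mid W)$. The law of total variance and the Poincaré inequality for $W$ give
$$\operatorname{Var}F\le\Big(1+\frac{\vartheta}{1-\vartheta}\Big)\sum_i\mathbb E\operatorname{Var}(\varphi_i\mid W)\le\frac1{1-\vartheta}\sum_i\operatorname{Var}\varphi_i .$$

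**(c)** Conditioning passes to a minor, so it suffices to treat the unconditioned law. The generating polynomial of the bases is log-concave on the positive orthant [4]. At the all-ones point this says $\operatorname{Cov}X\preceq\operatorname{diag}(\mathbb EX_i)$. The dual matroid gives $\operatorname{Cov}X\preceq\operatorname{diag}(1-\mathbb EX_i)$.

Hence (1) holds with constant $2$ for sums over the coordinates with $\mathbb EX_i\le1/2$, and also for sums over the other coordinates. Adding the two sums costs a further factor of $2$.

## SM.5 Proof of the lower bound

We hide copies of a linear code among the coordinates, in the manner of the parity lower bound of [17].

**Proof of Theorem 8.** *Construction.* Put $j=\lfloor\kappa\rfloor-1\ge\kappa/3$, $b=\lfloor j/(16\varepsilon)\rfloor$ and $w=\lceil b/4\rceil$. If $\varepsilon_0$ is small enough, then
$$w\ge\frac{j}{128\varepsilon}\ge4,\qquad j\le\frac b{10},\qquad(2^jew)^{1/w}\le2^{1/4}.$$
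By the Gilbert–Varshamov bound, $\mathbb F_2^b$ has a subspace of dimension $j$ whose nonzero vectors have weight at least $w$.

Place copies of it on $\lfloor d/(2b)\rfloor$ disjoint blocks of coordinates, take their direct sum, and permute the $d$ coordinates uniformly at random. Call the resulting subspace $C\subseteq\mathbb F_2^d$. For large $d$ we have $\dim C\ge jd/(4b)\ge4\varepsilon d$. Every nonzero vector of $C$ has weight in $[w,d/2]$. Let $\mu$ be uniform on $z+C^\perp$, where $z$ is uniform and independent of $C$.

*Spectral independence.* After any conditioning, the blocks remain independent. The free coordinates of a block are uniform on an affine subspace of codimension at most $j$. Two nonconstant coordinates are either independent or determine each other. A class of $r$ coordinates that determine each other accounts for $r-1$ independent constraints, so $r\le j+1$. Coordinates in different classes are pairwise independent, and the Cauchy–Schwarz inequality within classes gives (1) with constant $j+1\le\kappa$.

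*A fixed vector rarely lies in $C$.* A vector of $C$ with weight $v\ge w$ is nonzero on at most $v/w$ blocks. There are therefore at most $(2^jedw/v)^{v/w}$ such vectors. Since $\binom dv\ge(d/v)^v$ and $d/v\ge2$, a fixed vector of weight $v\in[w,d/2]$ lies in $C$ with probability at most
$$\Big[(2^jew)^{1/w}\Big(\frac dv\Big)^{1/w}\frac vd\Big]^v\le\Big(\frac vd\Big)^{v/2}.$$
The function $v\log(v/d)$ is convex, so this bound is largest at $v=w$ or $v=d/2$. For large $d$ it is at most $d^{-w/4}$.

*Queries.* Let $|\phi|\le1$ have Walsh coefficients $\widehat\phi(y)$. Then
$$\mathbb E_\mu\phi-\widehat\phi(0)=\sum_{y\in C\setminus\{0\}}\widehat\phi(y)(-1)^{y\cdot z}.$$
Its mean square over $(C,z)$ is $\sum_{y\ne0}\widehat\phi(y)^2\,\mathbb P(y\in C)\le d^{-w/4}$.

Suppose that the algorithm makes at most $d^{w/16}$ queries, each with tolerance at least $d^{-w/16}$. Fix its internal randomness, and answer each query by $\widehat\phi(0)$, its mean under the uniform law. The resulting queries and output $\widehat\mu$ do not depend on $(C,z)$. By Chebyshev's inequality and a union bound, all these answers are valid for $\mu$ except with probability at most $d^{-w/16}$.

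*Error.* We have $D_{\rm KL}(\mu\|\widehat\mu)\ge-\log\widehat\mu(z+C^\perp)$, while $\mathbb E\,\widehat\mu(z+C^\perp)=2^{-\dim C}$. By Markov's inequality, the divergence is at most $\varepsilon d$ with probability at most $e^{\varepsilon d}2^{-4\varepsilon d}$.

Against an oracle that returns $\widehat\phi(0)$ whenever this is valid, the average success probability therefore tends to zero as $d\to\infty$. For some $\mu$ it is less than $1/2$. Since $w/16\ge c\kappa/\varepsilon$ for an absolute constant $c>0$, the theorem follows. ∎
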